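# A sharp threshold for the worst-case convergence of Markov chain Monte Carlo in state space change point models

Claude

*Autonomous unpublished manuscript*

## Summary

Convergence rates are obtained for the Carter–Kohn sampler, which generates the indicator variables of a conditionally Gaussian state space model in time order, with the states integrated out. We consider observable, controllable, nonexplosive models with known, time-invariant parameters and an invertible transition matrix. Independent indicators switch Gaussian shocks on or off, and the part of the state that receives no other noise has unit roots. The prior odds of a shock are shown to have a critical value. Above it, the relaxation time is bounded uniformly in the data and in the sample size $n$. At and below it, the relaxation time for the worst data lies between two positive powers of $n$. A necessary and sufficient algebraic condition is given for the critical value to be zero. The condition holds for a linear trend with changes in level and slope, and fails if the changes in level are removed. For splines of order $d\ge2$ with unknown knots, the worst-case relaxation time below the critical value is at least $n^{d^2/2-o(1)}$.

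*Some key words:* Change point problem; Collapsed Gibbs sampler; Controllability; Phase transition; Regression spline; Relaxation time; Systematic scan.

## 1. Introduction

Change point models are often written in state space form, with an indicator variable deciding whether each shock to a level, slope or seasonal component is present: Harrison & Stevens (1976), Gordon & Smith (1990), Giordani & Kohn (2008). An absent shock has variance zero, so a Gibbs sampler that alternates between states and indicators is typically reducible. Carter & Kohn (1996) overcame this by integrating out the states, and showed that a sweep through the indicators takes $O(n)$ operations; see also Gerlach, Carter & Kohn (2000). Their theory does not say how many sweeps are needed. They report fast convergence, whereas Whiteley, Andrieu & Doucet (2010) and Fiorentini, Planas & Rossi (2014) obtain gains from block updates.

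We show that, for the models of § 2, a sharp threshold in the prior separates two kinds of behaviour. Either a bounded number of sweeps removes the autocorrelation, whatever the data and the sample size, or some data require a power of $n$ sweeps. We also determine exactly which of these models have the first property for all prior odds. No small-interaction condition is imposed, and the data need not come from the model.

We know of no earlier quantitative rate for this sampler in models with zero-variance components. Pitt & Shephard (1999) obtain rates for Gaussian state space models. Yang, Wainwright & Jordan (2016) and Kim & Ročková (2023) prove polynomial mixing for variable and tree selection under conditions that make the posterior concentrate. The latter also exhibit a bottleneck caused by an isolated signal, and Edwards (2026) describes the corresponding difficulty for splines. Bounded relaxation times for certain systematic scans follow from strong spatial mixing (Blanca et al., 2019), but here indicators interact at unbounded distances. General comparisons with the random scan lose powers of $n$ (Gaitonde & Mossel, 2024).

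The key observation is that the posterior for any data stochastically dominates the posterior for zero data, which behaves like a pinning model of statistical mechanics. Related models are studied by Bolthausen & Velenik (2001), Caravenna & Deuschel (2008) and Caputo, Martinelli & Toninelli (2008). Other borrowed techniques are credited where they are used.

Section 2 states the main results, and §§ 3 and 4 apply them to trends and splines. Section 5 studies the distribution of the indicators. The proofs are completed in five appendices.

## 2. Model, prior assumptions and convergence rates

For $i=1,\ldots,n$, the model is

$$y_i=h'x_i+\sum_{a=1}^rK_{ia}\gamma_au_{ia}+e_i,\qquad x_i=Fx_{i-1}+\Gamma u_{i0}+\sum_{a=1}^rK_{ia}b_au_{ia}.\tag{2·1}$$

Here $y_i$ is scalar, $x_i\in\Re^m$ and $K_{ia}\in\{0,1\}$. The scalars $e_i,u_{ia}$ and the vectors $u_{i0}$ are independent standard normal, and independently $x_0\sim N(0,S)$ with $S>0$. Each type $a$ of switched shock has $(b_a,\gamma_a)\ne0$; a type with $b_a=0$ is an outlier. The matrix $\Gamma$ of the permanent shocks may be zero. Put $K_i:=(K_{i1},\ldots,K_{ir})$ and $Y:=(y_1,\ldots,y_n)'$. Let $R_0$ be the smallest $F$-invariant subspace containing the columns of $\Gamma$.

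*Assumption* 1. A priori the $K_{ia}$ are independent of each other and of the Gaussian variables, and $K_{ia}=1$ has odds $\lambda\kappa_a>0$. All parameters are known and do not depend on $n$.

*Assumption* 2. The pair $(F,h')$ is observable and the pair $(F,[\Gamma,b_1,\ldots,b_r])$ is controllable.

*Assumption* 3. The eigenvalues of $F$ are nonzero and have modulus at most 1. Those of the map induced on $\Re^m/R_0$ have modulus 1.

Let $\alpha:=\frac12\sum d_j^2$, where the $d_j$ are the sizes of the complex Jordan blocks of the induced map. We vary $\lambda$ and fix everything else. The letters $c,C$ and $\rho<1$ denote positive constants that may change from line to line, but never depend on $n$ or $Y$.

*Sampling Scheme* 2·1 (Carter & Kohn, 1996). For $i=1,\ldots,n$ in turn, generate $K_i$ from $p(K_i\mid Y,K_j,j\ne i)$.

Let $\pi:=p(K\mid Y)$ and let $P_i$ be conditional expectation given $K_j$ $(j\neq i)$. Then $T:=P_n\cdots P_1$ is the adjoint of the transition operator of one sweep. Write $\|T\|$ for its norm on the functions in $L^2(\pi)$ with mean zero. The relaxation time and its worst case are

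$$\tau(Y):=(1-\|T\|)^{-1},\qquad\tau_n:=\sup_{Y\in\Re^n}\tau(Y).$$

**Theorem 2·1.** *Under Assumptions* 1–3 *there is a* $\lambda_c\in[0,\infty)$ *with the following properties.*

(i) *If* $\lambda>\lambda_c$, *then* $\sup_n\tau_n<\infty$.

(ii) *If* $0<\lambda\le\lambda_c$, *then* $\tau_n\ge n^c$ *for all large* $n$. *This holds even if* $Y$ *is restricted to have at most* $C$ *nonzero entries, each of size at most* $C(\log n)^{1/2}$.

(iii) *For every* $\lambda>0$ *and* $\varepsilon>0$, $\tau_n\le Cn^{2\alpha+3+\varepsilon}$.

*Proof.* The value $\lambda_c$ is defined in § 5·1. Parts (i) and (ii) are proved in Appendices 1 and 2, and part (iii) in Appendix 3. □

Let $R_{k+1}$ be the smallest $F$-invariant subspace containing $R_k$ and every $b_a$ for which the sequence $F^jb_a$ $(j\ge0)$ is bounded modulo $R_k$. These subspaces increase to a limit $R$ in at most $m$ steps.

**Theorem 2·2.** *Under Assumptions* 1–3, $\lambda_c=0$ *if and only if* $R=\Re^m$.

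The proof is in Appendix 4.

*Remark* 2·1. Every function of $K$ has integrated autocorrelation time at most $2\tau_n$. In case (i), an effectively independent draw therefore costs $O(n)$ operations at stationarity. By Lemma 5·3(a), the configuration with all indicators equal to 1 has posterior probability at least $e^{-Cn}$. Starting there, $C\tau_n\{n+\log(1/\delta)\}$ sweeps give total variation error at most $\delta$.

*Remark* 2·2. The lower bounds concern the worst data, and not typical data from the model. The theorems do not cover unknown variances, Markov priors, or priors that forbid two types of shock at the same time.

## 3. Change points in a linear trend

Let $x_i$ consist of a level and a slope, with

$$F=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad h=(1,0)',\qquad\Gamma=0.$$

Allow outliers, level changes $b_1\propto(1,0)'$ and slope changes $b_2\propto(1,1)'$. This is the model of Gordon & Smith (1990), used in § 4 of Carter & Kohn (1996), except that the three types of event are now independent instead of mutually exclusive. Here $R_1$ is spanned by $(1,0)'$ and $R_2=\Re^2$. The relaxation time is therefore bounded uniformly in $n$ and $Y$, for any fixed positive odds and variances.

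If level changes are removed, then $R=\{0\}$ and $\lambda_c>0$, so the simpler model has a slow phase. Restoring them with any positive probability removes that phase. So does adding permanent noise of any positive variance to the level.

*Remark* 3·1. Informally, a change inside a quiet stretch of length $\ell$ has $\ell$ possible positions. Its Bayes factor for zero data is about $\ell^{-1/2}$ for a level and $\ell^{-3/2}$ for a slope. Level changes therefore always break up long stretches. Once they have done so, the factor for a slope rises to about $\ell^{-1/2}$.

## 4. Regression splines with unknown knots

With $\nabla$ the backward difference and $b\ne0$, consider

$$y_i=g_i+e_i,\qquad\nabla^dg_i=bK_iu_i,\tag{4·1}$$

where the $K_i$ are independent with odds $\lambda$. The signal is a discrete spline of order $d$, with a knot wherever $K_i=1$. This is (2·1) with $x_i=(g_i,\ldots,g_{i-d+1})'$ and $\alpha=d^2/2$. By Theorem 2·2, $\lambda_c=0$ for $d=1$ and $\lambda_c>0$ for $d\ge2$.

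**Theorem 4·1.** *In model* (4·1), *let* $d\ge2$, $0<\lambda<\lambda_c$ *and* $\varepsilon>0$. *Then*

$$cn^{d^2/2-\varepsilon}\le\tau_n\le Cn^{d^2+3+\varepsilon}.$$

The proof is in Appendix 5. For cubic splines, the worst-case relaxation time thus passes from bounded to at least $n^{8-o(1)}$ as $\lambda$ falls below $\lambda_c$.

## 5. The distribution of the indicator variables

### 5·1. *A class of laws closed under conditioning*

A *path* is a vector $v=(x_0,u_1,\ldots,u_n)$, where $u_i$ collects all shocks at site $i$. Its states $x_i=x_i(v)$ are computed from (2·1) with every indicator equal to 1. Given matrices $\Omega_0>0$ and $\Omega_1\ge0$, define the *energies*

$$\eta_0:=x_0'\Omega_0x_0,\qquad\eta_i:=|u_i|^2+\Big(h'x_i+\sum_a\gamma_au_{ia}\Big)^2,\qquad\eta_{n+1}:=x_n'\Omega_1x_n,$$

and the Hilbert norm $\|v\|^2:=\sum_{i=0}^{n+1}\eta_i$. Assumptions 2 and 3 give two standard facts.

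(C) Any state $\xi$ can be steered to any $\zeta$ in $m$ steps with energy at most $\omega(|\xi|^2+|\zeta|^2)$. We choose the constant $\omega$ so that also $S^{-1}\le\omega I$.

(O) For $s\le j\le s+m\le n$, $|x_j|^2\le C(\eta_{s+1}+\cdots+\eta_{s+m})$.

Identify $K$ with the set $\{(i,a):K_{ia}=1\}$. Let $V_K$ be the space of paths whose switched shocks vanish outside $K$. An *admissible law of length* $n$ is a law for $(K,v)$ with density proportional to

$$\Big\{\prod_{(i,a)\in K}\frac{\lambda\kappa_a}{(2\pi)^{1/2}}\Big\}\exp(-\tfrac12\|v-\bar v\|^2)\qquad(v\in V_K),$$

where $0<\Omega_0\le\omega I$, $\Omega_1\ge0$ and $\bar v$ is any path. Constants will be uniform over this class. Integrating out $v$ gives

$$\mathrm{pr}(K)\propto\Big\{\prod_{(i,a)\in K}\lambda\kappa_a\Big\}D(K)e^{-\Delta(K)/2}.\tag{5·1}$$

Here $D(K)^{-2}$ is the Gram determinant of the coordinate vectors spanning $V_K$, and $\Delta(K):=\|\bar v-v_K\|^2$, where $v_K$ is the projection of $\bar v$ on $V_K$.

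The posterior is admissible, with $\Omega_0=S^{-1}$, $\Omega_1=0$ and $\bar v$ the posterior mean when all indicators equal 1. Write $\pi_0$ and $E_0$ for the posterior and its expectation when $Y=0$.

An interval of sites is *full* if all its indicators equal 1. A *block* is an interval of $m$ sites. For an interval $I$, let $K\vee I$ be obtained from $K$ by making $I$ full.

**Lemma 5·1.** *Under an admissible law:*

(a) *the variables up to time* $t$ *and the later variables are independent given* $x_t$;

(b) *given* $K_{>t}$, *the law of the variables up to time* $t$ *is admissible, and it remains so after reweighting by* $\exp(-\beta|x_t-x|^2)$, *for any* $\beta\geq0$ *and* $x$;

(c) *given* $K_{\le t}$ *with a full block ending at* $t$, *the law of* $x_t$ *and the later variables is admissible.*

*Proof.* The energy is additive, which gives (a). In (b), integrating out the later shocks leaves a Gaussian factor in $x_t$, which is absorbed into $\Omega_1$ and $\bar v$. In (c), integrating out the past leaves a nonsingular Gaussian factor. Its quadratic part is the least energy needed to reach $x_t$, which is at most $\omega|x_t|^2$ by (C). □

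Define

$$\theta(\lambda):=\inf\mathrm{pr}(\text{the last block is full}),\qquad\lambda_c:=\inf\{\lambda>0:\theta(\lambda)>0\},$$

where the first infimum is over all admissible laws of length at least $m$.

### 5·2. *Monotonicity and the cost of adding shocks*

For $j=(i,a)\notin K$, the formula for a Gram determinant gives

$$\{D(K)/D(K\cup j)\}^2=q_K(j):=\min\{\|v\|^2:v\in V_{K\cup j},\ u_{ia}=1\}\ge1.$$

Both $q_K(j)$ and $\Delta(K)$ decrease in $K$, and $q_K(j)$ increases in $\Omega_0$.

We use the criterion of Holley (1974): a positive law $p$ stochastically dominates a positive law $p^*$ if $p(K\cup j)/p(K)\ge p^*(L\cup j)/p^*(L)$ whenever $L\subseteq K$ and $j\notin K$. By (5·1), every admissible law of $K$ dominates the law with the same $\Omega_1$ but with $\bar v=0$ and $\Omega_0=\omega I$. When $\bar v=0$, the law increases stochastically with $\lambda$, so $\theta$ is nondecreasing. Increasing events are then also positively correlated (Fortuin, Kasteleyn & Ginibre, 1971).

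Let $L$ be an $F$-invariant subspace. Say that $K$ *reaches* $L$ *in time* $\ell$ if, on every interval of $\ell$ sites, shocks allowed by $K$ lead from $0$ to any $\xi\in L$ with energy at most $\ell|\xi|^2$. This property is increasing in $K$ and $\ell$, and is vacuous for $\ell>n$. Every $K$ reaches $R_0$ in bounded time.

**Lemma 5·2.** *Let* $K$ *reach* $L$ *in time* $\ell\le t-s$. *Suppose that allowed shocks on* $(s,t]$ *lead from* $\xi$ *to a state congruent to* $\zeta$ *modulo* $L$. *Suppose also that these shocks,* $|\xi|$, $|\zeta|$ *and the distances of the states from* $L$ *are at most* $M$. *Then allowed shocks lead from* $\xi$ *to* $\zeta$ *with energy at most* $(2\ell)^CM^2(t-s)$.

*Proof.* Divide $(s,t]$ into pieces of length between $\ell$ and $2\ell$. At interior division points prescribe the component of the given state orthogonal to $L$. On each piece, start from the prescribed state and apply the given shocks. Powers of $F$ grow at most polynomially, so the states are at most $(2\ell)^CM$. The error at the end of the piece lies in $L$, and can be cancelled because $K$ reaches $L$. □

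**Lemma 5·3.** *The following hold with constants independent of* $\lambda$.

(a) $D(K\vee I)\ge e^{-C|I|}D(K)$ *if* $I$ *contains or adjoins a full block of* $K$, *or starts at* 1, *or ends at* $n$ *and* $|\Omega_1|\le\omega$.

(b) $D(K\vee I)\ge e^{-C|I|}n^{-\alpha}D(K)$ *for every interval* $I$.

(c) *If* $\bar v=0$, $\Omega_0=\omega I$ *and* $n>m$, *then* $\mathrm{pr}(K)\le n^C\pi_0(K)$.

*Proof.* (a) Add indicators one at a time, working away from the block or boundary. A unit shock of type $a$ at $i$ gives $x_i=0$ if $x_{i-1}=-F^{-1}b_a$. That state can be produced with bounded energy by a full block just before $i$, or by $x_0$ if $i\le m$. A full block just after $i$ can instead steer the effect of the shock to zero. If $i>n-m$ and $\Omega_1$ is bounded, the shock needs no cancellation. In each case $q\le C$.

(b) By (a) and the monotonicity of $q$ and $D$, it suffices to treat $K=\emptyset$ and $I=(s,s+m]$. Complexify, and choose a Jordan basis modulo $R_0$. A basis vector $\xi$ of height $k$ satisfies $\mathrm{dist}(F^{-j}\xi,R_0)\le C(1+j)^{k-1}$. Lemma 5·2, or a direct choice of $x_0$ for bounded $s$, gives a path in $V_\emptyset$ with $x_s=\xi$ and energy at most $Cn^{2k-1}$ up to time $s$. Continue it by steering to zero on $I$.

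The switched shocks of these paths are linearly independent vectors that do not depend on $s$ or $n$. Complete them to a basis using shock vectors whose effect at $s+m$ lies in $R_0$. Permanent shocks cancel each of the latter with bounded energy. Hadamard's inequality in the quotient by $V_\emptyset$ gives

$$\{D(\emptyset)/D(\emptyset\vee I)\}^2\le C\prod_j\prod_{k\le d_j}n^{2k-1}=Cn^{2\alpha}.$$

(c) Changing $\Omega_0$ from $S^{-1}$ to $\omega I$ changes $D(K)$ by a bounded factor. Adding $\Omega_1$ then multiplies it by $\det(I+\Omega_1\Sigma_K)^{-1/2}$, where $\Sigma_K$ is the variance of $x_n$ given $K$ before the addition. By (O) and the paths constructed in (b), $n^{-C}I\le\Sigma_K\le CI$. The multiplier therefore varies with $K$ by a factor of at most $n^C$. □

Each configuration has at most $2^{r|I|}$ preimages under $K\mapsto K\vee I$. Hence, if (a) applies throughout an event $A$,

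$$\mathrm{pr}(I\text{ is full})\ge e^{-C|I|}\,\mathrm{pr}(A).\tag{5·2}$$

### 5·3. *Separation by a full window*

Call a path *confined* to $(s,t]$ if its shocks vanish outside $(s,t]$ and its states vanish at times $j\le s$ and $j\ge t$. We allow $s<0$ and $t>n$.

**Lemma 5·4.** *If* $n\ge m$ *and* $v$ *is orthogonal to all paths confined to* $(i-l,i+l]$, *then*

$$|x_i|\le C\rho^l\max_j|x_j|\le C\rho^l\|v\|.$$

*Proof.* Put $G_k:=\sum_{i-k<j\le i+k}\eta_j$, taking undefined states and energies to be zero. For $m\le k\le l$, orthogonality says that $v$ minimises this energy given its end states. Thus (C) and then (O) give

$$G_k\le C(|x_{i-k}|^2+|x_{i+k}|^2)\le C(G_k-G_{k-m}).$$

Hence $G_{k-m}\le(1-1/C)G_k$. Iterate, using $|x_i|^2\le CG_m$ and $G_l\le C\max|x_j|^2$. The second inequality of the lemma is (O). □

**Lemma 5·5.** *Let* $W=(s,t]$ *have length* $w\ge2m$, *and put* $\xi:=x_s(v-\bar v)$, $\zeta:=x_t(v-\bar v)$. *Given that* $W$ *is full, the variables on its two sides have law proportional to*

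$$e^{-\xi'B\zeta}\,\mu\otimes\nu,\qquad|B|\le C\rho^w,$$

*where* $\mu$ *and* $\nu$ *are admissible. Under* $\mu$ *and* $\nu$, *the vectors* $\xi$ *and* $\zeta$ *are Gaussian with bounded variance given the indicators. If* $s\geq m$ *and* $n-t\ge m$, *then*

$$E_\mu e^{c|\xi|^2}\le C,\qquad E_\nu e^{c|\zeta|^2}\le C.\tag{5·3}$$

*The constants do not depend on* $w$.

*Proof.* Write the least energy on $W$ from $\xi$ to $\zeta$ as $\xi'J_1\xi+2\xi'B\zeta+\zeta'J_2\zeta$. By (C) and (O), $cI\le J_1,J_2\le\omega I$. Integrating over $W$ gives the stated form. The law $\mu$ has terminal matrix $J_1$, the law $\nu$ has initial matrix $J_2$, and their centres are restrictions of $\bar v$. The conditional variances are at most $J_1^{-1}$ and $J_2^{-1}$.

Consider the least-energy path from $\xi$ to $0$. By Lemma 5·4 its middle state is at most $C\rho^{w/2}|\xi|$, so its energy on the second half of $W$ is at most $C\rho^w|\xi|^2$. Its inner product with any path from $0$ to $\zeta$ equals $\xi'B\zeta$. Choosing one that is zero until time $t-m$ bounds $B$.

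For (5·3), work under $\mu$. Let $I_l$ be its last $l$ sites, and put $v_l:=v_{K\vee I_l}$ and $\delta_l:=\Delta(K)-\Delta(K\vee I_l)$. The increment $v_l-v_{l-1}$ is orthogonal to $V_{K\vee I_{l-1}}$ and has squared norm at most $\delta_l$. Since $v_s=\bar v$, Lemma 5·4 and the Cauchy–Schwarz inequality give

$$|E_\mu(\xi\mid K)|^2\le C\sum_l\rho^l\delta_l.$$

Lemma 5·3(a) gives $\mu(K)e^{\delta_l/2}\le e^{Cl}\mu(K\vee I_l)$, so $E_\mu e^{\delta_l/2}\le e^{Cl}$. Hölder's inequality with weights $(1-\rho)\rho^{l-1}$ now bounds $E_\mu\exp(c\sum\rho^l\delta_l)$. Together with the bounded conditional variance, this proves the first bound. For $\nu$, use its first $l$ sites. □

## Appendix 1

### *The relaxation time is bounded when* $\theta>0$

**Lemma A1·1.** *If* $\theta>0$ *and* $m\le s<t\le n-m$, *the maximal correlation of* $K_{\le s}$ *and* $K_{>t}$ *under any admissible law is at most* $Ce^{-c(t-s)}$.

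*Proof.* First let $W=(s,t]$ have length $w$, and condition on its being full. Let $\phi$ be the joint density of $(\xi,\zeta)$ with respect to $\mu\otimes\nu$, with marginal densities $\phi_1,\phi_2$. The squared maximal correlation is at most $\int\phi^2/(\phi_1\phi_2)\,d(\mu\otimes\nu)-1$. Jensen's inequality, applied to the marginals, gives

$$\phi^2/(\phi_1\phi_2)\le\exp\{3|B|(|\xi|^2+|\zeta|^2)+C|B|\}.$$

By (5·3), the integral is at most $e^{C|B|}$ for small $|B|$. Fix $w$ so large that the conditional maximal correlation is at most $\frac12$.

Put $\theta_1:=\theta e^{-Cw}$ and let $A$ be the event that $W$ is full. Lemma 5·1(b) and (5·2) give $E\{(1_A-\theta_1)e^{-\beta|x_t-x|^2}\}\ge0$ for all $x$ and $\beta$. Integrate in $x$ against a nonnegative bounded continuous function, normalise, and let $\beta\to\infty$. This shows that $\mathrm{pr}(A\mid x_t)\ge\theta_1$ almost surely. Hence, for square integrable $f=f(x_t)$,

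$$E\,\mathrm{var}(f\mid x_s)\ge\mathrm{pr}(A)E\{\mathrm{var}(f\mid x_s,A)\mid A\}\ge\tfrac34\mathrm{pr}(A)\,\mathrm{var}(f\mid A)\ge\tfrac34\theta_1\mathrm{var}(f).$$

States $w$ apart therefore have maximal correlation at most $(1-3\theta_1/4)^{1/2}$. For general $s<t$, the sequence $K_{\le s},x_s,x_{s+w},\ldots,x_t,K_{>t}$ is Markov, and maximal correlation is submultiplicative along it. □

We now adapt the bisection method of Cancrini et al. (2008) to a deterministic sweep. Let $\beta_n$ be the supremum of $(1-\|T\|^2)^{-1}$ over admissible laws of length $n$. Then

$$\mathrm{var}(Tf)\le(\beta_n-1)(\|f\|^2-\|Tf\|^2).\tag{A1·1}$$

By Lemma 5·3(a), a sweep from any state makes every site full with probability at least $e^{-Cn}$. Doeblin's bound for the reversible kernel $T^*T$ gives $\beta_n\le e^{Cn}$.

Let $n$ be large, $\ell:=\lfloor n^{1/2}\rfloor$ and $\beta^*:=\max_{k\le2n/3}\beta_k$. For $f$ with mean zero put $f_0:=f$, $f_j:=P_jf_{j-1}$ and $g_j:=\|f_{j-1}-f_j\|^2$. Thus $\sum g_j=\|f\|^2-\|f_n\|^2$.

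Take an interval $(s,t]\subseteq(n/3,2n/3]$ of length $2\ell$. Let $\sigma$ be the right end of the first full block contained in $(s,s+\ell]$, with $\sigma=n$ if there is none. Define the projections $U:=E(\cdot\mid K_{>t})$ and $V:=E(\cdot\mid\sigma,K_{\le\sigma})$. By Lemma 5·1, we can apply (A1·1) conditionally, to obtain

$$\|f_t-Uf_t\|^2\le(\beta^*-1)\sum_{j\le t}g_j,\qquad\|f_n-Vf_n\|^2\le(\beta^*-1)\sum_{j>s}g_j.\tag{A1·2}$$

Revealing blocks from right to left gives $\mathrm{pr}(\sigma=n\mid K_{>t})\le(1-\theta)^{\lfloor\ell/m\rfloor}$. Hence a function $\phi$ of $K_{>t}$ with mean zero satisfies

$$\|V\phi\|^2\le\|E(\phi\mid K_{\le s+\ell})\|^2+\|1_{\{\sigma=n\}}\phi\|^2\le\delta^2\|\phi\|^2,$$

where $\delta:=Ce^{-c\ell}$, by Lemma A1·1.

The updates after $t$ preserve conditional means given $K_{\le t}$, and contract the norm on the event $\{\sigma=n\}$. Therefore

$$\|Vf_n\|\le\|Vf_t\|\le\|f_t-Uf_t\|+\delta\|f\|.$$

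Squaring, adding $\|f_n-Vf_n\|^2$ and using (A1·2) gives

$$\|f_n\|^2\le(\beta^*-1)\Big(\sum_jg_j+\sum_{s<j\le t}g_j\Big)+3\delta\|f\|^2.$$

Average over $cn^{1/2}$ disjoint choices of $(s,t]$ and add $\sum g_j$ to both sides. The result is $\beta_n\le(1+Cn^{-1/2})\beta^*$. On iteration the lengths decrease geometrically, so the product of the factors is bounded. Finally, $\tau_n\le2\beta_n$. □

## Appendix 2

### *Sharpness of the threshold*

Let $N=N(K)$ be the number of full blocks, overlaps being allowed.

**Lemma A2·1.** *If, for some* $\ell\ge m$, *every admissible law of length* $\ell$ *has* $\mathrm{pr}(N=0)\le1/(4\ell)$, *then* $\theta>0$.

*Proof.* Take an admissible law of length $n\ge m$. Let $\sigma$ be the right end of the last full block, or $0$ if there is none. For $0\le t\le n-\ell$, let $A_t$ be the event that a full block ends at $t$ and none is contained in $(t+\ell,n]$. The first requirement is omitted when $t=0$.

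On $A_t$, the law on $(t,t+\ell]$ given the other indicators is admissible, and $t\le\sigma<t+2\ell$. Thus

$$\mathrm{pr}(\sigma=t)\le\frac{\mathrm{pr}(A_t)}{4\ell}\le\frac{\mathrm{pr}(t\le\sigma<t+2\ell)}{4\ell}.$$

Summing gives $\mathrm{pr}(\sigma\le n-\ell)\le\frac12$. Now apply (5·2) to the last $\min(n,2\ell)$ sites. □

This lemma, stochastic domination and Lemma 5·3(c) show that

$$\theta=0\quad\text{implies}\quad\pi_0(N=0)\ge n^{-C}\quad(n>m).\tag{A2·1}$$

**Lemma A2·2.** *We have* $\theta(\lambda)>0$ *if and only if* $\lambda>\lambda_c$. *If* $\lambda<\lambda_c$, *then* $E_0N\le C\log n$. *Also* $\lambda_c<\infty$.

*Proof.* If $\theta>0$, then $\mathrm{pr}(N=0)\le(1-\theta)^{\lfloor\ell/m\rfloor}\le1/(8\ell)$ for admissible laws of some large length $\ell$. Lowering $\lambda$ to $\lambda_1$ multiplies these probabilities by at most $(\lambda/\lambda_1)^{r\ell}$. By Lemma A2·1 the increasing set $\{\lambda:\theta>0\}$ is open, which proves the first claim.

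The second uses an argument of Grimmett & Piza (1997). By positive correlation, we can couple $K\sim\pi_0$ with $L\sim\pi_0(\cdot\mid N=0)$ so that $L\subseteq K$. Necessarily $|K|-|L|\ge N(K)/m$, so

$$\frac{d\log\pi_0(N=0)}{d\log\lambda}=E_0(|K|\mid N=0)-E_0|K|\le-\frac{E_0N}{m}.$$

Integrate from $\lambda$ to some $\lambda_1\in(\lambda,\lambda_c)$, and use the monotonicity of $E_0N$ and (A2·1) at $\lambda_1$.

Finally, Lemma 5·3(a) gives $\pi_0(K)\le e^{Cn}\lambda^{|K|-rn}$, with $C$ independent of $\lambda$. For large $\lambda$, at most $n/(2m)$ indicators are therefore zero, with probability tending to one. Then $E_0N\ge cn$, so $\lambda\ge\lambda_c$. □

With Appendix 1, this proves Theorem 2·1(i).

For part (ii), put $\mathcal E(f):=\sum_i\|f-P_if\|^2$. The next calculation is a form of an inequality of Gao (2015). With $f_i$ as in Appendix 1,

$$\langle f,f-Tf\rangle=\sum_i\langle f-P_if,f_{i-1}-f_i\rangle\le\mathcal E(f)^{1/2}(\|f\|^2-\|Tf\|^2)^{1/2}.$$

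Since $\|f\|^2-\|Tf\|^2\le2\langle f,f-Tf\rangle$, it follows that

$$\mathrm{var}(f)\le2\tau(Y)\,\mathcal E(f).\tag{A2·2}$$

**Lemma A2·3.** *There is a finite pattern* $Y^\circ$ *which, placed away from the ends of an otherwise zero data vector, gives* $\bar v=v^\circ$ *with these properties. Up to translation,* $v^\circ$ *is a fixed path with finitely many nonzero shocks and states. It has norm* 1, *and all its switched shocks are nonzero on some* $2m$ *consecutive sites.*

*Proof.* Let $\Sigma$ be the variance of $Y$ when all indicators equal 1. Data $\Sigma z$ give $\bar v=\mathrm{cov}(v,z'Y)$. Let $\sum\chi_kx^k$ be the characteristic polynomial of $F$, and take $z_{t+k}=\chi_k$ $(0\le k\le m)$, with other entries zero.

By the Cayley–Hamilton theorem, $z'Y$ involves neither $x_0$ nor shocks outside $[t,t+m]$. It involves a shock of each type $a$. Otherwise, examining $u_{t+m,a},\ldots,u_{ta}$ in turn gives $h'b_a+\gamma_a=0$ and $h'F^lb_a=0$ for $1\le l\le m$, so that $(b_a,\gamma_a)=0$.

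Shift the resulting path $k$ steps earlier, multiply by $\chi_k$ and sum over $k$. The states now vanish eventually. Each shock sequence remains nonzero, being a convolution of nonzero finite sequences. A generic combination of finitely many translates has the required nonzero shocks, and can be normalised. The data equal $z$ plus the signal of $\bar v$, so they have bounded support. □

*Proof of Theorem* 2·1(ii). Here $\theta=0$. For each large $n$ there are two cases.

Suppose first that $E_0N\ge n^{3/4}$, and take $Y=0$. We use the concentration argument of Aida & Stroock (1994). Changing one site changes $N$ by at most $m$, so $f=e^{-\delta N/2}$ has $\mathcal E(f)\le Cn\delta^2E_0f^2$ for $0<\delta\le1$. By (A2·2), $\psi(\delta):=E_0e^{-\delta(N-E_0N)}$ satisfies

$$\{1-Cn\tau(0)\delta^2\}\psi(\delta)\le\psi(\delta/2)^2.$$

Iteration gives $\psi(\delta)\le C$ for $\delta=c\{n\tau(0)\}^{-1/2}$. With (A2·1), $n^{-C}\le Ce^{-\delta E_0N}$. Hence $\tau(0)\ge cn^{1/2}/(\log n)^2$.

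Suppose next that $E_0N<n^{3/4}$. Some block in the middle third is then full with $\pi_0$-probability at most $Cn^{-1/4}$. Place the $2m$ sites of Lemma A2·3 over this block and take $Y=MY^\circ$. Then

$$\pi(K)\propto\pi_0(K)e^{-M^2\Delta^\circ(K)/2},\qquad\Delta^\circ(K):=\mathrm{dist}(v^\circ,V_K)^2.\tag{A2·3}$$

On $G:=\{K:v^\circ\in V_K\}$ we have $\Delta^\circ=0$, and elsewhere $c\le\Delta^\circ\le1$. By Lemma 5·3(b), $cn^{-\alpha}\le\pi_0(G)\le Cn^{-1/4}$.

Choose $M$ by continuity so that $\pi(G)=\frac12$. The normalising sum in (A2·3) is then $2\pi_0(G)$, so

$$\tfrac12e^{-M^2/2}\le\pi_0(G)\le e^{-cM^2/2}.$$

Hence $c\log n\le M^2\le C\log n$.

Let $A\supseteq G$ be the event that at least one of the two halves of the $2m$ sites is full. By (5·2), $\pi_0(A)\le C\pi_0(G)$, so $\pi(A\setminus G)\le Ce^{-cM^2/2}\le Cn^{-c}$. Changing one site cannot lead from $G$ to the complement of $A$. Thus $\mathcal E(1_A)\le2m\pi(A\setminus G)$, while $\mathrm{var}(1_A)\ge\frac15$. Now apply (A2·2). □

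## Appendix 3

### *Proof of Theorem* 2·1(iii)

We use canonical paths with a complementary encoding (Jerrum & Sinclair, 1989), after first removing configurations that fit the data badly. Summing over pairs that differ at one site,

$$\mathcal E(f)\ge c\sum\min\{\pi(K),\pi(L)\}\{f(K)-f(L)\}^2.\tag{A3·1}$$

Fix a large $w$. The Doeblin bound in Appendix 1 lets us assume $n\ge w$. Call $K$ *stable* if $\pi(K\vee I)\le2nw2^{rw}\pi(K)$ whenever $|I|\le w$. From an unstable $K$, move to some $K\vee I$ that violates this inequality. After at most $n$ moves we reach a stable configuration $K^*$.

The immediate predecessors of any $L$ have total probability at most $\pi(L)/2$. By induction, the mass passing through $L$ is at most $2\pi(L)$. Make each move one site at a time. By Lemma 5·3(b) the intermediate configurations have probability at least $cn^{-\alpha}\pi(K)$, and each pair in (A3·1) is used by boundedly many moves. Hence

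$$E\{f(K)-f(K^*)\}^2\le Cn^{\alpha+1}\mathcal E(f),\qquad\mathrm{pr}(K^*=L)\le2\pi(L).\tag{A3·2}$$

For stable $K$ and $|I|\le w$, (5·1) and Lemma 5·3(b) give $\|v_{K\vee I}-v_K\|^2\le C(w+\log n)$. By (O), the states of these two paths differ by at most $\delta:=C(w+\log n)^{1/2}$, with $C$ independent of $w$.

Let $M:=\max_i|x_i(v_K-\bar v)|$, and centre $I$ at a maximising time. For large $w$, Lemma 5·4 applied to $v_{K\vee I}-\bar v$ gives $M\le\delta+\frac12(M+\delta)$. Thus $M\le3\delta$, and the states of $v_{K\vee W}-\bar v$ are at most $4\delta$ for every window $W$ of length $w$.

Write $K^-,K^+$ for the parts of $K$ on either side of $W$. In Lemma 5·5, Gaussian integration by parts gives

$$E_\mu(\xi\mid K^-)=E(\xi\mid K\vee W)+\mathrm{var}_\mu(\xi\mid K^-)\,B\,E(\zeta\mid K\vee W).$$

This is $O(\delta)$, and so is $E_\nu(\zeta\mid K^+)$. Integrating $e^{-\xi'B\zeta}$, we find that for stable $K$ and $L$

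$$\pi(L^-,W\text{ full},K^+)=Z_W\,\mu(L^-)\nu(K^+)\exp\{O(\rho^w\delta^2)\},\tag{A3·3}$$

where $Z_W$ does not depend on $K$ or $L$.

For $-w\le s\le n$, let $H_s$ agree with $L$ up to $s$, be full on $(s,s+w]$ and agree with $K$ afterwards. Define $\tilde H_s$ by exchanging $K$ and $L$. Choose $w$ so that the error in (A3·3) is at most a factor $Cn^{\varepsilon/4}$. Lemma 5·3(b) then gives

$$\pi(K)\pi(L)\le Cn^{2\alpha+\varepsilon}\pi(H_s)\pi(\tilde H_s).$$

For windows truncated by a boundary this follows from that lemma alone.

The sequence $H_s$ runs from $K$ to $L$. Pass from $H_s$ to $H_{s+1}$ through their union, changing sites $s+w+1$ and $s+1$. By Lemma 5·3(a), the union has probability at least a constant times that of either. Given $s$, the pair $(H_s,\tilde H_s)$ determines $(K,L)$ up to $4^{rw}$ choices. The Cauchy–Schwarz inequality and (A3·1) therefore give

$$\sum_{K,L\text{ stable}}\pi(K)\pi(L)\{f(K)-f(L)\}^2\le Cn^{2\alpha+1+\varepsilon}\mathcal E(f).$$

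By (A3·2), the same bound holds for $\mathrm{var}(f)$. Finally, $\|f_n-P_if_n\|\le\|f_n-f_i\|$, so $\mathcal E(Tf)\le n^2(\|f\|^2-\|Tf\|^2)$. Applying the variance bound to $Tf$ completes the proof. □

## Appendix 4

### *Proof of Theorem* 2·2

*Sufficiency.* Call an invariant subspace $L\supseteq R_0$ *attainable* if, for all $\lambda,\varepsilon>0$, $K$ reaches $L$ in time $\lceil n^\varepsilon\rceil$ with $\pi_0$-probability tending to one. The subspace $R_0$ is attainable. Suppose that $L$ is attainable and that $F^jb_a$ is bounded modulo $L$. We show that $L_1:=L+\mathrm{span}(F^jb_a:j\ge0)$ is attainable.

Write $K=K^{(1)}\cup K^{(2)}$, where the parts are a priori independent product configurations and $K^{(1)}$ has half the prior odds of $K$. For zero data, their posterior is their prior reweighted by $D(K^{(1)}\cup K^{(2)})$. Since $q\geq1$ and $q$ is decreasing, Holley's criterion has two consequences. First, $K^{(1)}$ dominates $\pi_0$ at $\lambda/2$. Secondly, given $K^{(1)}$, the other indicators dominate independent ones with probabilities $cq_{K^{(1)}}(j)^{-1/2}$.

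On $L_1/L$, the map $F$ has bounded powers and eigenvalues of modulus 1, so it is diagonalisable. Its negative powers are therefore bounded. Also, the set $\mathcal J$ of $j\ge0$ for which $F^j$ lies in a fixed small neighbourhood of the identity has bounded gaps.

Suppose that $K^{(1)}$ reaches $L$ in time $\ell_0$ and $L_1$ in time $\ell$. We claim that $q_{K^{(1)}}(i,a)\le(2\ell_0)^C\ell$. It suffices to produce $x_{i-1}=-F^{-1}b_a$ with this energy. For $i>\ell$, use the fact that $L_1$ is reached. For $i\le\ell$, start from a suitable $x_0$ and use Lemma 5·2 with $L$, or with $R_0$ if $i\le\ell_0$.

Put $\ell_1:=\lceil(2\ell_0)^C\ell^{1/2}(\log n)^2\rceil$. A union bound shows that the following has conditional probability tending to one. For every $t\in[\ell_1,n]$ and $0\le l<\dim(L_1/L)$, the set $K$ contains some $(t-j-l,a)$ with $j\in\mathcal J$ and $j+l<\ell_1$.

The effects at time $t$ of these shocks are close to the basis $F^lb_a$ of $L_1/L$. Bounded multiples of them therefore produce any unit vector of $L_1$, modulo $L$. By Lemma 5·2, $K$ reaches $L_1$ in time $(2\ell_0)^C\ell^{1/2}(\log n)^2$.

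Start at $2^{-J}\lambda$ with the vacuous value $\ell=n+1$, and apply this step $J$ times. The resulting time is at most $(n+1)^{2^{-J}}(2\ell_0\log n)^C$, with $C$ independent of $J$. As $J$ is arbitrary and $\ell_0$ is an arbitrarily small power of $n$, $L_1$ is attainable. Hence $R$ is attainable.

If $R=\Re^m$ then, with probability tending to one, $q_K(i,a)\le Cn^\varepsilon$ for all $a$ and all $i>\lceil n^\varepsilon\rceil$. Filling a block as in (5·2) gives $E_0N\ge cn^{1-rm\varepsilon/2}$. By Lemma A2·2, every $\lambda>0$ satisfies $\lambda\ge\lambda_c$.

*Necessity.* Suppose that $R\ne\Re^m$, and call type $a$ *heavy* if $b_a\notin R$. Heavy types exist by controllability. For each of them $F^lb_a$ is unbounded modulo $R$, so the Jordan form gives $\mathrm{dist}(F^lb_a,R)\ge c(1+l)$. Condition $\pi_0$ on all other indicators being 1. This can only increase the expected number of heavy shocks.

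Order the coordinate vectors as follows: permanent and non-heavy shocks, then heavy shocks from last to first, then $x_0$. The determinant $D^{-2}$ is the product of their squared distances from the spans of their predecessors.

Consider a heavy shock $(i,a)$. Let $g\ge0$ be the distance from $i$ to the site of the preceding heavy shock in this order, or to $n+1$ if there is none. Adding any combination of predecessors leaves $x_{i+l}\equiv F^lb_a$ modulo $R$ for $0\le l<g$. By (O), its squared distance is at least $c(1+g)^3$. The coordinates of $x_0$ contribute a factor between $c$ and $n^C$.

The gaps and types determine the heavy shocks. The probability of exactly $k$ of them is therefore at most

$$n^C\Big\{C\lambda\sum_{g\ge0}(1+g)^{-3/2}\Big\}^k,$$

with $C$ independent of $\lambda$. For small $\lambda$ their expected number is $O(\log n)$. It is also at least $\theta(n-m)$. Thus $\theta=0$ for small $\lambda$, and $\lambda_c>0$. □

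## Appendix 5

### *Proof of Theorem* 4·1

The upper bound is Theorem 2·1(iii). For the lower bound, put $Z_n(\lambda):=\sum_K\lambda^{|K|}D(K)$, using the boundary matrices of the posterior.

*Step* 1: *subexponential growth.* The vector $F^jb_1$ is a polynomial in $j$ of degree $d-1$ whose values span $\Re^d$. Any $d$ of its values are therefore independent. So $d$ knots in an interval of length $H$ can replace a full block in (5·2), with constants depending on $H$.

For $\lambda_1<\lambda_c$, Lemma A2·2 now gives $E_0|K|\le dn/H+C_H\log n$ at $\lambda_1$, for every $H$. Hence $E_0|K|=o(n)$. The derivative of $\log Z_n$ in $\log\lambda$ is the increasing function $E_0|K|$, and $Z_n(\lambda_0)\le Ce^{n\lambda_0}$ for every $\lambda_0>0$. It follows that $Z_n(\lambda_1)\le e^{o(n)}$.

*Step* 2: *the determinant.* Extend the knots $t_1<\cdots<t_k$ by $t_j=j$ for $1-d\le j\le0$ and $t_{k+j}=n+j$ for $1\le j\le d$. Let $N_j$ $(1-d\le j\le k)$ be the B-spline with knots $t_j,\ldots,t_{j+d}$, in the partition-of-unity normalisation. We use the stability theorem of de Boor (1976): $\int(\sum a_jN_j)^2$ lies between two positive multiples, depending only on $d$, of $\sum a_j^2(t_{j+d}-t_j)$.

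Associate with a path the function $s(x):=\sum_{i=1-d}^ng_iM_d(x-i)$, where $M_d$ is the B-spline with knots $0,\ldots,d$. Its derivative of order $d-1$ jumps by $\nabla^dg_i$ at $i$. Hence $V_K$ corresponds to the span of the $N_j$, and $\|v\|^2\asymp\sum g_i^2\asymp\int s^2$. The Gram matrix $\mathcal G$ of the paths $N_j/(t_{j+d}-t_j)^{1/2}$ therefore has eigenvalues in $[c,C]$.

The matrix of jumps of the $N_j$ at $t_{1-d},\ldots,t_k$ is triangular, with diagonal entries $(d-1)!/\prod_{l=1}^{d-1}(t_{j+l}-t_j)$. These jumps are the coordinates of the path, up to fixed factors and a fixed linear change of $x_0$. Thus $D(K)=Q\Phi$, where

$$Q:=\prod_{j=1-d}^k\Big\{(t_{j+d}-t_j)^{-1/2}\prod_{l=1}^{d-1}(t_{j+l}-t_j)^{-1}\Big\},\qquad\Phi:=C_0C_1^k(\det\mathcal G)^{-1/2}.$$

Regard these as functions of the gaps $\ell_j:=t_{j+1}-t_j$ $(0\le j\le k)$. Changing one gap, and with it $n$, alters only $d$ rows and columns of $\mathcal G$. By eigenvalue interlacing it changes $\Phi$ by a bounded factor. Also $\Phi\le C^{k+1}$.

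*Step* 3: $Z_n(\lambda)\asymp n^{-\alpha}$ *for* $\lambda<\lambda_c$. The term $K=\emptyset$ gives the lower bound. For the upper bound, some gap $\ell_p$ is at least $n/(k+1)$. The factors of $Q$ involving it have total exponent $d/2+d(d-1)/2=\alpha$. Let $Q_p$ be the product of the other factors. Then

$$Z_n(\lambda)\le Cn^{-\alpha}\sum_k(k+1)^\alpha\lambda^k\sum_{p=0}^kU_{kp},$$

where $U_{kp}$ is the sum of $Q_p\Phi$ over all positive values of the other $k$ gaps, with $\ell_p$ set to 1. It suffices to show that $\lambda^kU_{kp}$ decays geometrically in $k$, uniformly in $p$.

Assign two factors of $Q_p$ to each gap $j\ne p$. One is $\ell_j^{-1}$. The other is the factor with exponent $-\frac12$ for the run of $d$ gaps that ends with gap $j$ if $j<p$, or starts with it if $j>p$. No factor is assigned twice, so $Q_p\le\prod_{j\ne p}\ell_j^{-3/2}$. Terms in which more than $\delta k$ gaps exceed an even integer $H$ therefore total at most $C^{k+1}H^{-\delta k/2}$.

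In every other term, replace each gap $\ell_j>H$ by any value in $(H/2,H]$. No factor of $Q_p$ decreases. The assigned factors show that the old term is at most the new one times $\prod C(H/\ell_j)^{3/2}$, the product being over the replaced gaps. Summing over their old values and averaging over the new ones costs a factor $C$ per replaced gap, independently of $H$.

All gaps are now at most $H$, so $Q_p\le C_HQ$ and the length is at most $Hk$. For $\lambda<\lambda_1<\lambda_c$, we obtain

$$\lambda^kU_{kp}\le C(C\lambda H^{-\delta/2})^k+C_H\Big\{\sum_{j\le\delta k}\binom kjC^j\Big\}\Big(\frac\lambda{\lambda_1}\Big)^k\sum_{l\le Hk}Z_l(\lambda_1).$$

Choose $\delta$ small and then $H$ large. By Step 1, both terms decay geometrically.

*Step* 4: *the bottleneck.* Suppose that the block ending at $t=\lfloor n/2\rfloor$ is full. Then $Q$ is exactly the product of its values for the series of lengths $t-d$ and $n-t$ on the two sides. The same holds for $\Phi$ up to a bounded factor, on deleting $2d$ rows and columns of $\mathcal G$. This block is therefore full with $\pi_0$-probability at most $CZ_{t-d}Z_{n-t}/Z_n\le Cn^{-\alpha}$.

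Let $A$ be the event that at least $d$ knots lie within distance $w$ of $t$, and $A_0$ the event that exactly $d$ do. By the first paragraph of Step 1, $\pi_0(A)\le C_wn^{-\alpha}$.

Place $Y^\circ$ at $t$, and take $w$ large. If at most $d$ knots lie within distance $w$ of $t$, every $N_j$ whose support comes near that of $v^\circ$ has $t_{j+d}-t_j\ge w/2$. For $v\in V_K$, stability then bounds $s(x)$ there by $Cw^{-1/2}\|v\|$. The same bound holds for the nearby $g_i$, because translates of $M_d$ are locally linearly independent. Thus

$$1-\Delta^\circ(K)=\sup_{v\in V_K}\frac{\langle v^\circ,v\rangle^2}{\|v\|^2}\le\frac Cw=:\delta<1.$$

In (A2·3), choose $M$ so that $\pi(A)=\frac12$. This is possible for large $n$, because $G\subseteq A$ and $\pi_0(A)\to0$. Since $\pi(G)\le\pi(A^c)$, we have $\pi_0(G)e^{M^2/2}\le e^{\delta M^2/2}$, so $e^{(1-\delta)M^2/2}\le Cn^\alpha$. Only configurations in $A_0$ can leave $A$ in one update. Therefore

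$$\mathcal E(1_A)\le(2w+1)\pi(A_0)\le C_wn^{-\alpha}e^{\delta M^2/2}\le C_wn^{-\alpha+\alpha\delta/(1-\delta)}.$$

Take $w$ so large that $\alpha\delta/(1-\delta)\le\varepsilon$, and apply (A2·2). □
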